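\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb}

\newcommand{\symm}{\mathbf{S}}
\newcommand{\id}{\mathbf{I}_n}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\diag}{\mathop{\bf diag}}

\begin{document}

\title{Sparse Covariance Selection via Running Sums:\\
A Short Proof of the Complexity Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the cost of maximizing an $l_1$-penalized Gaussian likelihood under bounds on the
eigenvalues of the inverse covariance matrix. Banerjee, d'Aspremont and El Ghaoui deduced from
Nesterov's smoothing theorem that $O(n^{4.5}/\epsilon)$ operations suffice to reach accuracy
$\epsilon$. We give a direct proof of their estimate. We follow the smoothed penalty of the
\emph{sum} of the iterates, and the argument reduces to one scalar inequality and one telescoping
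sum. It uses no estimate sequence, no weights and no duality. The resulting iteration bound is at
most a quarter of the original one, up to rounding, and stays finite when the eigenvalue bounds
are removed.
\end{abstract}

\section{Introduction}

Zeros in the inverse covariance matrix of $n$ jointly Gaussian variables express conditional
independence, and covariance selection \cite{Dem72} is the task of locating them from data.
Banerjee, d'Aspremont and El Ghaoui \cite{BdE05} approach it through $l_1$-penalized maximum
likelihood. Their main theoretical result is that, for a fixed penalty and fixed eigenvalue bounds,
a first-order method solves this problem to accuracy $\epsilon$ in $O(n^{1.5}/\epsilon)$
iterations, each of cost $O(n^3)$.

The proof in \cite{BdE05,dBE08} checks the hypotheses of a theorem of Nesterov \cite{Nes05}, which
in turn combines smoothing with an estimate-sequence analysis of an accelerated method. Lu
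\cite{Lu09} improves the dependence on accuracy to $1/\sqrt{\epsilon}$ by running the accelerated
method on the dual. He needs the same analysis, together with smoothness of the dual function and
the recovery of a primal point. The most direct treatment of this problem that we know is by
Orabona, Argyriou and Srebro \cite{OAS12}, whose proof uses recursively defined momentum weights
and an auxiliary sequence. Rates of order $1/\epsilon$ also follow from the theory of splitting
methods \cite{CP11,HY12,DY16}. There one tracks a second, dual or split, variable and then converts
the result into a bound on the objective.

In this paper we use the homogeneity of the penalty to avoid these devices. To bound the $l_1$ norm
of an average it is enough to bound that of a sum, and the growth of the sum can be measured by one
fixed smooth function. The estimate of \cite{BdE05} concerns the cost of solving the problem, and
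we prove it with a simpler iteration than theirs. We do not analyze their particular scheme.

Our contribution is the short analysis; the rate and the ingredients of the iteration are known.
The closest work is that of Malitsky \cite{Mal17}. For linearly constrained problems, he rewrites
the method of \cite{CP11} as the recursion used here, with a quadratic penalty in place of our
Huber function, and he obtains the analogous telescoping inequality from identities for quadratics.
Our step 1 is the dual update of \cite{SWD21}, known in online learning as an optimistic update
\cite{RS13,WAL21}. The closed form in our step 2 is standard \cite{SMG10}. Written in terms of
averages, the iteration is the accelerated scheme of \cite{AT06,Tse08}, with weights and smoothing
both of order $1/k$ as in \cite{OAS12,TFC18}.

We first set up the problem (section \ref{s:prelim}), then state and prove the estimate
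(section \ref{s:complexity}). In section \ref{s:variants}, which the proof does not use, we derive
a duality gap certificate and recover Lu's dependence on $\epsilon$.

\section{Preliminaries}
\label{s:prelim}

\paragraph{Problem setup.}
The data are a matrix $\Sigma\in\symm^n_+$, a penalty $\rho>0$, and bounds
$0\le\alpha<\beta\le\infty$. We write $\langle X,Y\rangle=\Tr XY$ and
$\|X\|_1=\sum_{i,j}|X_{ij}|$. After a change of sign, the problem of \cite{BdE05} is
\begin{equation}\label{eq:primal}
f^\ast:=\inf_{X\in\Q}f(X),\qquad f(X):=\hat f(X)+\rho\|X\|_1,
\end{equation}
where
\[
\hat f(X):=-\log\det X+\langle\Sigma,X\rangle,\qquad
\Q:=\{X\succ0~:~\alpha\id\preceq X\preceq\beta\id\}.
\]
Both $\hat f$ and $\Q$ are convex. A point $X\in\Q$ is $\epsilon$-suboptimal if
$f(X)\le f^\ast+\epsilon$. As in \cite{BdE05}, we count a symmetric eigenvalue decomposition as
$O(n^3)$ operations.

\paragraph{Bounds.}
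The infimum in (\ref{eq:primal}) does not change if we add the constraint
\begin{equation}\label{eq:R}
\|X-\alpha\id\|_F\le R:=\min\{\sqrt n\,(\beta-\alpha),\;n/\rho\}.
\end{equation}
The first bound holds on all of $\Q$, and it alone gives the $O(n^{4.5}/\epsilon)$ estimate.

The second bound covers $\beta=\infty$, and extends one given for $\alpha=0$ in
\cite{BdE05,dBE08}. Let $X=\alpha\id+D\in\Q$ with $r:=\rho\|D\|_1/n>1$, and replace $X$ by
$X':=\alpha\id+D/r\in\Q$. Since $D\succeq0$, the term $\langle\Sigma,X\rangle$ does not increase,
and the penalty decreases by $n(r-1)$. Since $X'\succeq X/r$, the term $-\log\det X$ increases by
at most $n\log r\le n(r-1)$. Thus $f(X')\le f(X)$, and we may assume
$\|D\|_F\le\|D\|_1\le n/\rho$.

\section{Complexity}
\label{s:complexity}

\paragraph{Theorem.}
\emph{For every $\epsilon>0$, the algorithm below returns an $\epsilon$-suboptimal point of
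(\ref{eq:primal}) after
\begin{equation}\label{eq:N}
N:=\left\lceil\frac{n\rho R}{\epsilon}\right\rceil
=\left\lceil\frac{\min\{n^{1.5}\rho(\beta-\alpha),\;n^2\}}{\epsilon}\right\rceil
\end{equation}
iterations. Each iteration takes $O(n^3)$ operations, and the memory used is $O(n^2)$.}

\medskip
For $0<\alpha<\beta<\infty$ and $\kappa=\beta/\alpha$, the iteration bound of
\cite[eq.~(4)]{BdE05} is
\[
N(\epsilon)=\frac{4n^{1.5}\rho\beta\sqrt{\log\kappa}}{\epsilon}
+\kappa\sqrt{\frac{n\log\kappa}{\epsilon}}.
\]
Since $(\beta-\alpha)/\beta=1-1/\kappa\le\min\{1,\log\kappa\}\le\sqrt{\log\kappa}$, we have
$N\le\lceil N(\epsilon)/4\rceil$ for all values of the parameters.

\paragraph{The smoothed penalty.}
Set $L:=n\rho/R$, and define the clipping function $\phi$ and its primitive, the Huber function:
\[
\phi(s):=\max\{-\rho,\min\{\rho,Ls\}\},\qquad
h(s):=\int_0^s\phi(t)\,dt,\qquad
H(S):=\sum_{i,j}h(S_{ij}).
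\]
We apply $\phi$ to matrices entry by entry. From
$\rho|s|-h(s)=\int_0^{|s|}(\rho-Lt)_+\,dt\le\rho^2/(2L)$ we get
\begin{equation}\label{eq:approx}
\rho\|S\|_1\le H(S)+\frac{n^2\rho^2}{2L}.
\end{equation}
Since $\phi$ is nondecreasing and $L$-Lipschitz, for all real $s,x,y$ we have
\[
h(s+x)-h(s)-\phi(s+y)\,x
=\Big(\int_0^y+\int_y^x\Big)\big[\phi(s+t)-\phi(s+y)\big]\,dt
\le 0+\frac L2(x-y)^2.
\]
Summing over entries gives, for all $S,X,Y\in\symm^n$,
\begin{equation}\label{eq:increment}
H(S+X)-H(S)\le\langle\phi(S+Y),X\rangle+\frac L2\|X-Y\|_F^2.
\end{equation}

\paragraph{Idea of the proof.}
We build a sum $S$ of feasible matrices, and charge each new term $X$ the amount $\hat f(X)$ plus
the increase it causes in $H(S)$. Inequality (\ref{eq:increment}), with $Y$ the previous term,
bounds this charge, and we choose $X$ to minimize the bound. Every term then costs at most
$f^\ast$, up to errors that telescope.

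\paragraph{The algorithm.}
Start from $S_0=0$ and $X_0=\alpha\id$ (we never need $X_0\in\Q$).

\smallskip
\noindent{\bf For $k=1,\ldots,N$ do}
\begin{enumerate}
\item Set $U_k=\phi(S_{k-1}+X_{k-1})$.
\item Let $X_k$ minimize
$m_k(X):=\hat f(X)+\langle U_k,X\rangle+\frac L2\|X-X_{k-1}\|_F^2$ over $\Q$.
\item Set $S_k=S_{k-1}+X_k$.
\end{enumerate}
Return $\bar X:=S_N/N$, which lies in $\Q$ by convexity.

\paragraph{Cost of an iteration.}
Steps 1 and 3 cost $O(n^2)$. For step 2, diagonalize
$\Sigma+U_k-LX_{k-1}=V\diag(c)V^T$ with $V$ orthogonal, and put $Z=V^TXV$. We must minimize
$-\log\det Z+\sum_ic_iZ_{ii}+\frac L2\|Z\|_F^2$ over $Z\in\Q$. Erasing the off-diagonal entries
keeps $Z$ in $\Q$ and does not increase this function, by Hadamard's inequality
$\det Z\le\prod_iZ_{ii}$. This leaves $n$ convex problems in one variable, so the minimum is
attained at
\[
X_k=V\diag(z)V^T,\qquad
z_i=\max\Big\{\alpha,\;\min\Big\{\beta,\;\frac{\sqrt{c_i^2+4L}-c_i}{2L}\Big\}\Big\}.
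\]
An iteration thus costs $O(n^3)$, and only a fixed number of $n\times n$ matrices is stored.

\paragraph{Complexity estimate.}
For every $X\in\Q$ and every $k$,
\begin{equation}\label{eq:chain}
\begin{aligned}
\hat f(X_k)+H(S_k)-H(S_{k-1})
&\le m_k(X_k)\\
&\le m_k(X)-\tfrac L2\|X-X_k\|_F^2\\
&\le f(X)+\tfrac L2\|X-X_{k-1}\|_F^2-\tfrac L2\|X-X_k\|_F^2.
\end{aligned}
\end{equation}
The first line is (\ref{eq:increment}). The second holds because $m_k$ is $L$-strongly convex and
$\langle\nabla m_k(X_k),X-X_k\rangle\ge0$ at its minimizer. The third is
$\langle U_k,X\rangle\le\rho\|X\|_1$.

Convexity gives $N\hat f(\bar X)\le\sum_k\hat f(X_k)$, and homogeneity gives
$N\|\bar X\|_1=\|S_N\|_1$. Using (\ref{eq:approx}), and then summing (\ref{eq:chain}) with
$H(S_0)=0$, we obtain
\begin{equation}\label{eq:sum}
Nf(\bar X)\le\sum_{k=1}^N\hat f(X_k)+H(S_N)+\frac{n^2\rho^2}{2L}
\le Nf(X)+\frac L2\|X-X_0\|_F^2+\frac{n^2\rho^2}{2L}.
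\end{equation}
When $\|X-X_0\|_F\le R$, the last two terms add up to at most $n\rho R\le N\epsilon$. By
(\ref{eq:R}), taking the infimum over such $X$ yields $f(\bar X)\le f^\ast+\epsilon$. This proves
the theorem. For fixed $\rho$ and $\beta<\infty$, the total cost is $O(n^{1.5}/\epsilon)$
iterations times $O(n^3)$, that is, $O(n^{4.5}/\epsilon)$. \hfill$\square$

\section{Variants of the Algorithm}
\label{s:variants}

Inequalities (\ref{eq:chain}) and (\ref{eq:sum}) hold for any $X_0\in\symm^n$ and any $R>0$. We
record two consequences for $\beta<\infty$.

\paragraph{A stopping criterion.}
The algorithm of \cite{dBE08} stops on a duality gap, and the same certificate is available here.
If $U\in\symm^n$ has entries in $[-\rho,\rho]$, then
$\psi(U):=\min_{X\in\Q}\{\hat f(X)+\langle U,X\rangle\}$ is a lower bound on $f^\ast$. It is
computed by diagonalizing $\Sigma+U$, as in step 2. Run the algorithm with
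$R=\sqrt n(\beta-\alpha)$, and let $\bar U$ be the average of $U_1,\ldots,U_N$. If we keep
$\langle U_k,X\rangle$ in the last line of (\ref{eq:chain}), then (\ref{eq:sum}) holds with
$\hat f(X)+\langle\bar U,X\rangle$ in place of $f(X)$. Minimizing over $X\in\Q$ gives
\[
f(\bar X)-\psi(\bar U)\le n^{1.5}\rho(\beta-\alpha)/N.
\]

\paragraph{Restarts.}
The classical restarting argument \cite{NN85} improves the dependence on $\epsilon$. Let
$\alpha>0$. On the compact set $\Q$, the Hessian of $-\log\det X$ satisfies
$\Tr(X^{-1}DX^{-1}D)\ge\beta^{-2}\|D\|_F^2$, so $f$ is $\beta^{-2}$-strongly convex. A
$4\delta$-suboptimal point therefore lies within $R=\beta\sqrt{8\delta}$ of the minimizer. Started
from that point with this $R$, the algorithm returns a $\delta$-suboptimal point after
$\lceil n\rho\beta\sqrt{8/\delta}\,\rceil$ iterations.

The matrix $\alpha\id$ minimizes $\langle\Sigma,X\rangle+\rho\|X\|_1$ over $\Q$, so it is
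$(n\log\kappa)$-suboptimal. Let $J\ge0$ be the least integer with $4^J\epsilon\ge n\log\kappa$.
Starting from $\alpha\id$ and taking $\delta=4^{J-1}\epsilon,\ldots,4\epsilon,\epsilon$ in turn, we
reach accuracy $\epsilon$ in at most
\[
4\sqrt2\,n\rho\beta/\sqrt\epsilon+J
\]
iterations. This is the bound of \cite[Theorem 3.2]{Lu09}, up to a factor $4$ and the additive
logarithmic term $J$.

{\small
\begin{thebibliography}{WAL21}

\bibitem[AT06]{AT06}
A.~Auslender and M.~Teboulle.
Interior gradient and proximal methods for convex and conic optimization.
{\em SIAM Journal on Optimization}, 16(3):697--725, 2006.

\bibitem[BdE05]{BdE05}
O.~Banerjee, A.~d'Aspremont, and L.~El Ghaoui.
Sparse covariance selection via robust maximum likelihood estimation.
{\em arXiv:cs/0506023}, 2005.

\bibitem[CP11]{CP11}
A.~Chambolle and T.~Pock.
A first-order primal-dual algorithm for convex problems with applications to imaging.
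{\em Journal of Mathematical Imaging and Vision}, 40(1):120--145, 2011.

\bibitem[dBE08]{dBE08}
A.~d'Aspremont, O.~Banerjee, and L.~El Ghaoui.
First-order methods for sparse covariance selection.
{\em SIAM Journal on Matrix Analysis and Applications}, 30(1):56--66, 2008.

\bibitem[Dem72]{Dem72}
A.~P. Dempster.
Covariance selection.
{\em Biometrics}, 28(1):157--175, 1972.

\bibitem[DY16]{DY16}
D.~Davis and W.~Yin.
Convergence rate analysis of several splitting schemes.
In {\em Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016.

\bibitem[HY12]{HY12}
B.~He and X.~Yuan.
On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method.
{\em SIAM Journal on Numerical Analysis}, 50(2):700--709, 2012.

\bibitem[Lu09]{Lu09}
Z.~Lu.
Smooth optimization approach for sparse covariance selection.
{\em SIAM Journal on Optimization}, 19(4):1807--1827, 2009. arXiv:0904.0687.

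\bibitem[Mal17]{Mal17}
Y.~Malitsky.
The primal-dual hybrid gradient method reduces to a primal method for linearly constrained
optimization problems.
{\em arXiv:1706.02602}, 2017.

\bibitem[Nes05]{Nes05}
Y.~Nesterov.
Smooth minimization of non-smooth functions.
{\em Mathematical Programming}, 103(1):127--152, 2005.

\bibitem[NN85]{NN85}
A.~Nemirovskii and Y.~Nesterov.
Optimal methods of smooth convex minimization.
{\em USSR Computational Mathematics and Mathematical Physics}, 25(2):21--30, 1985.

\bibitem[OAS12]{OAS12}
F.~Orabona, A.~Argyriou, and N.~Srebro.
PRISMA: PRoximal Iterative SMoothing Algorithm.
{\em arXiv:1206.2372}, 2012.

\bibitem[RS13]{RS13}
A.~Rakhlin and K.~Sridharan.
Online learning with predictable sequences.
{\em Conference on Learning Theory}, 2013.

\bibitem[SMG10]{SMG10}
K.~Scheinberg, S.~Ma, and D.~Goldfarb.
Sparse inverse covariance selection via alternating linearization methods.
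{\em Advances in Neural Information Processing Systems}, 2010.

\bibitem[SWD21]{SWD21}
C.~Song, S.~J. Wright, and J.~Diakonikolas.
Variance reduction via primal-dual accelerated dual averaging for nonsmooth convex finite-sums.
{\em arXiv:2102.13643}, 2021.

\bibitem[TFC18]{TFC18}
Q.~Tran-Dinh, O.~Fercoq, and V.~Cevher.
A smooth primal-dual optimization framework for nonsmooth composite convex minimization.
{\em SIAM Journal on Optimization}, 28(1):96--134, 2018.

\bibitem[Tse08]{Tse08}
P.~Tseng.
On accelerated proximal gradient methods for convex-concave optimization.
{\em Manuscript, University of Washington}, 2008.

\bibitem[WAL21]{WAL21}
J.-K. Wang, J.~Abernethy, and K.~Y. Levy.
No-regret dynamics in the Fenchel game: a unified framework for algorithmic convex optimization.
{\em arXiv:2111.11309}, 2021.

\end{thebibliography}
}

\end{document}
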